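# Exponential Jobs on Two Machines Need Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

*Goel and Indyk gave a polynomial time approximation scheme for allocating exponentially distributed jobs to identical machines, in advance, so as to minimize the expected makespan. We show that, under the Exponential Time Hypothesis (ETH), there is no fully polynomial scheme even for two machines, although the deterministic two-machine problem has one. Let $\ell=\log(1/\epsilon)$. Under ETH, a $(1+\epsilon)$-approximation for two machines cannot be found in time $2^{o(\ell^2/\log^2\ell)}$ times a polynomial in the input length. We give a two-machine scheme whose dependence on $\epsilon$ is $2^{O(\ell^2/\log\ell)}$, so the exponent is determined up to a factor of $\log\log(1/\epsilon)$. When the number of machines is part of the input, ETH rules out even a dependence of $2^{(1/\epsilon)^\delta}$, for some $\delta>0$.*

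## 1 Introduction

Random job sizes make a scheduling objective smoother, and one might hope that this makes it easier to approximate. We show that for exponential jobs the opposite happens. The problem is the following.

**Load Balancing with Exponential Jobs:** The input consists of $m$ identical machines and positive rationals $\lambda_1,\dots,\lambda_n$. The job sizes $X_1,\dots,X_n$ are independent exponential variables with these means. Before any size is observed, each job $j$ must be given a machine $M_j$, with the aim of minimizing
$$L=\mathbf E\Big[\max_{i}\sum_{j:M_j=i}X_j\Big].$$

Goel and Indyk [10] find a $(1+\epsilon)$-approximation in time $(n/\epsilon)^{\mathrm{poly}(1/\epsilon)}$. We ask how far this running time can be improved.

Throughout, $|I|$ is the input length, $\log$ is to base 2, and $\ell=\log(1/\epsilon)$. We use ETH through its consequence [11] that 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$.

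### 1.1 Previous work

Deterministic jobs on two machines admit a pseudo-polynomial algorithm and a Fully Polynomial Time Approximation Scheme (FPTAS) [15]. Chen, Jansen and Zhang [2] proved ETH lower bounds for deterministic jobs on many machines. De, Khanna, Li and Nikpey [5] gave an efficient scheme for Poisson jobs, and noted that such lower bounds carry over to Poisson jobs by scaling up the means.

That argument fails for exponential jobs. Scaling does not concentrate them, and if a job is simulated by many small ones, the allocation may separate the pieces. We know of no earlier hardness result for this problem. Its adaptive version is solved by running the jobs in decreasing order of mean [1]. The recent #P-hardness results of Moseley, Pruhs, Uetz and Zhou [14] concern adaptive policies, two-point distributions and total completion time.

Our reduction goes through power sums of the means. The closest work here is on Moments Subset Sum, which asks for a subset with $d$ prescribed power sums. Gandikota, Ghazi and Grigorescu [8] proved it NP-hard for $d$ up to order $\log n/\log\log n$. Wan and Zhang [16] reached $d=n^\alpha$, $\alpha<1/2$, over finite extension fields. These results concern exact equations. We need approximate equations over the reals, with far fewer bits of precision than the formula has clauses.

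We borrow several standard ideas. Equations are packed into digits as in Karp [12], and constraints are routed through a network as in Marx [13]. Our algorithm uses moment matching, as in Daskalakis and Papadimitriou [3] and De [4]. It expands the logarithm of a Fourier transform, as in Diakonikolas, Kane and Stewart [6].

### 1.2 Our Results

Table 1 lists the results. The main one, Theorem 3.1, encodes a formula with $N$ clauses in a two-machine instance that needs only $O(\sqrt N\log N)$ bits of precision. It shows that the two-machine problem is NP-hard and that, under ETH, it has neither an FPTAS nor a pseudo-polynomial algorithm. Theorem 4.1 is a nearly matching algorithm. Theorem 5.1, which is much simpler, shows that under ETH no such algorithm exists when $m$ is part of the input.

| Machines | Impossible under ETH | Achievable |
|---|---|---|
| $m=2$ | $2^{o(\ell^2/\log^2\ell)}$ (Theorem 3.1) | $2^{O(\ell^2/\log\ell)}$ (Theorem 4.1) |
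| $m$ in the input | $2^{(1/\epsilon)^\delta}$ for some $\delta>0$ (Theorem 5.1) | $(n/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ [10] |

**Table 1. Time for a $(1+\epsilon)$-approximation with exponential jobs, omitting factors polynomial in $|I|$.**

A factor of $\log\ell$ remains between the two exponents for $m=2$. We make no claim about fixed $m\ge3$, or about the knapsack and bin packing problems of [10].

## 2 Two Machines and Power Sums

An allocation to two machines is a vector $\sigma\in\{\pm1\}^n$. Define
$$\rho(t)=\prod_j(1+\lambda_j^2t^2)^{-1/2},\qquad \theta_\sigma(t)=\sum_j\sigma_j\arctan(\lambda_jt),$$
$$G(\sigma)=\frac1\pi\int_0^\infty\rho(t)\,\frac{1-\cos\theta_\sigma(t)}{t^2}\,dt .$$

**Lemma 2.1** *The difference $L(\sigma)-G(\sigma)$ does not depend on $\sigma$.*

**Proof:** Let $Z=\sum_j\sigma_jX_j$. Then $L=\frac12\sum_j\lambda_j+\frac12\mathbf E|Z|$, and
$$\mathbf E\,e^{\mathrm itZ}=\prod_j(1-\mathrm i\sigma_j\lambda_jt)^{-1}=\rho(t)e^{\mathrm i\theta_\sigma(t)}.$$
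The classical identity $|z|=\frac2\pi\int_0^\infty(1-\cos tz)t^{-2}dt$ (see [7]) gives
$$\tfrac12\mathbf E|Z|=\frac1\pi\int_0^\infty\frac{1-\rho(t)}{t^2}\,dt+G(\sigma).\qquad\square$$

When the means are close together, $G$ measures how well their power sums are balanced.

**Lemma 2.2** *There is an absolute integer constant $c_0$ with the following property. Let $n\ge2$ and $D\ge1$, and let $\lambda_j=1+x_j$ with $|x_j|\le\xi\le1/(4n)$. Put $\mu_r=\sum_j\sigma_jx_j^r$ and $\mu=\max_{0\le r<D}|\mu_r|$. Then*
$$(nD)^{-c_0D}\mu-n\xi^D\ \le\ \sqrt{G(\sigma)}\ \le\ D\mu+2n\xi^D .$$

**Proof:** Substitute $t=\tan\varphi$, and let $w=\mathrm it/(1+\mathrm it)=(1-e^{-2\mathrm i\varphi})/2$. Then $|w|=\sin\varphi$ and $1+\mathrm i\lambda_jt=(1+\mathrm it)(1+x_jw)$. Expanding $\log(1+x_jw)$ gives
$$\big|\theta_\sigma-\mu_0\varphi-\operatorname{Im}H(w)\big|\le2n\xi^D\varphi,\qquad H(w)=\sum_{r=1}^{D-1}\frac{(-1)^{r-1}\mu_r}{r}w^r.\tag{1}$$
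Hence $|\theta_\sigma|\le(D\mu+2n\xi^D)\arctan t$. The upper bound follows from $1-\cos\theta\le\theta^2/2$ and $\int_0^\infty(\arctan t)^2t^{-2}dt<4$.

For the lower bound, restrict the integral to $0\le\varphi\le1/(2n)$, and let $\|\cdot\|$ be the $L^2(d\varphi)$ norm on this interval. Here $t\le1/n$, so $\rho\ge1/e$ and $|\theta_\sigma|\le2$. The latter gives $1-\cos\theta_\sigma\ge\theta_\sigma^2/4$. Also $dt/t^2=d\varphi/\sin^2\varphi\ge16\,d\varphi$. Thus $\sqrt G\ge\frac12\|\theta_\sigma\|$.

If $\mu_0\ne0$, then $|\mu_0|\ge1$, and (1) with $D=1$ gives $|\theta_\sigma|\ge\varphi/2$. So $\sqrt G=\Omega(n^{-3/2})$, which suffices because $\mu\le n$.

Now let $\mu_0=0$. Put $T(\varphi)=\operatorname{Im}H(w)$ and $z=e^{-2\mathrm i\varphi}$, and write $H((1-z)/2)=\sum_{k<D}\beta_kz^k$ with real $\beta_k$. Then $2\mathrm iz^{D-1}T$ is a polynomial in $z$ of degree at most $2D-2$, and its coefficients include $\beta_1,\dots,\beta_{D-1}$.

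Let $\eta=1/(4nD)$ and $\varphi_0\in[0,\eta]$. Interpolate this polynomial at the points given by $\varphi=\varphi_0+q\eta$, $0\le q\le2D-2$. They lie on the unit circle and are at least $\eta$ apart. So for $k\ge1$,
$$|\beta_k|\le2(2/\eta)^{2D}\sum_q|T(\varphi_0+q\eta)|.$$
Averaging over $\varphi_0$ and applying Cauchy–Schwarz gives $|\beta_k|\le(2/\eta)^{2D+1}\|T\|$. Since $H(0)=0$, we have $H(w)=\sum_{k\ge1}\beta_k((1-2w)^k-1)$. Therefore
$$\mu\le D^23^D(8nD)^{2D+1}\|T\|.$$
Finally, $\|\theta_\sigma\|\ge\|T\|-2n\xi^D$ by (1). $\square$

## 3 The Lower Bound for Two Machines

**Theorem 3.1** *Given a 3-CNF formula with $N\ge2$ clauses, one can compute in polynomial time a number $\epsilon$ with $\log(1/\epsilon)=\Theta(\sqrt N\log N)$ and a two-machine instance such that:*

1. *There are $O(N\log N)$ exponential jobs. Their means are integers, at most $1/\epsilon$, and within a factor 2 of each other.*
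2. *If the formula is satisfiable, a satisfying assignment can be read off from any $(1+\epsilon)$-approximate allocation.*

*Hence finding an optimal allocation is NP-hard. Under ETH, no approximation scheme runs in time $2^{o(\ell^2/\log^2\ell)}\,\mathrm{poly}(|I|)$, and no exact algorithm for integer means runs in time $\mathrm{poly}(n,\max_j\lambda_j)$.*

The idea is as follows. Lemma 2.2 lets us test about $\ell/\log\ell$ power sums, each to about $\ell$ bits. If the means cluster around that many points, which we call *sites*, we can test one $\ell$-bit subset sum equation at each site. This alone gives no hardness beyond $2^{O(\ell)}$, because the equations are independent.

To couple them, we take the sites in $\mathbb Z[\sqrt2]$. If integer weights on the sites have enough rational power sums, then conjugate sites must carry equal weights. One such test compares many pairs of sites at once, and three tests are enough to simulate a butterfly network.

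### 3.1 Obtaining a system of equations on few sites

A *sign system* is a set of equations in $\pm1$ variables, each of the form $\pm v_1\pm\dots\pm v_k=0$ with $k\le4$ distinct variables. Every variable occurs in at most three equations.

We first turn the formula into a sign system. Represent negation by a change of sign, and add one variable $f$ whose value stands for "false". For a clause with literals $l_1,l_2,l_3$, add three new variables and the equations
$$l_1+l_2+y+y'=0,\qquad -y+l_3+f+y''=0 .$$
They are solvable exactly when $l_1,l_2,l_3,f$ are not all equal. Then replace the occurrences of each variable by separate copies, joined by a chain of equalities. The result has $\Theta(N)$ variables.

Let $b$ be the least integer for which there are at most $b^24^b$ variables, and put $K=121(b+1)2^b$. Then
$$b^24^b=\Theta(N),\qquad bK=\Theta(\sqrt N\log N).$$

Let $R=\mathbb Z[\sqrt2]$, and let $\bar c$ denote the conjugate of $c\in R$ under $\sqrt2\mapsto-\sqrt2$. Since $1+\sqrt2$ is a unit, the affine maps
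$$\zeta_1(c)=c,\qquad\zeta_2(c)=c-\sqrt2,\qquad\zeta_3(c)=c/(1+\sqrt2)$$
are bijections of $R$. Define involutions $\tau_i$ of $R$ by $\zeta_i(\tau_ic)=\overline{\zeta_i(c)}$. In terms of the unit $\omega=-(3+2\sqrt2)$, they are
$$\tau_1c=\bar c,\qquad\tau_2c=\bar c+2\sqrt2,\qquad\tau_3c=\omega\bar c .$$
It follows that
$$\tau_2\tau_1c=c+2\sqrt2,\qquad\tau_1\tau_2c=c-2\sqrt2,\qquad\tau_3\tau_1c=\omega c.\tag{2}$$

A sign system is *placed* if each variable $\sigma_j$ has a site $c_j\in R$ and each equation is of one of two kinds:

- a *local* equation, whose variables all have the same site;
- an *$i$-link* $\sigma_j=\sigma_{j'}$, where $i\in\{1,2,3\}$ and $c_{j'}=\tau_ic_j\ne c_j$.

Each link carries one designated type $i$.

**Lemma 3.1** *By adding copies of variables, the sign system can be turned in polynomial time into an equivalent placed system. It has at most $K$ sites and $O(b^22^b)$ variables per site, and every site satisfies $|c|,|\bar c|\le2^{O(b)}$.*

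**Proof:** Give each variable a *source* $x\in\{0,1\}^b$, with at most $b^22^b$ variables per source. Each equation will get a *target* $y\in\{0,1\}^b$. Each occurrence of a variable in an equation then becomes a *wire* from a source to a target. At most $3b^22^b$ wires leave any source.

Choose the targets one equation at a time. Call a pair $(x,y)$ full if it already has at least $13b^2$ wires. Each source is in at most $\frac3{13}2^b$ full pairs. So some target forms no full pair with the at most four sources of the current equation, and we choose it. In the end each pair has at most $16b^2$ wires.

The butterfly has nodes $(k,v)$ with $0\le k\le b$ and $v\in\{0,1\}^b$. A wire from $x$ to $y$ visits the nodes $(k,\,y_1\dots y_kx_{k+1}\dots x_b)$ for $k=0,\dots,b$. Each node is used by $2^b$ pairs $(x,y)$, and hence by at most $16b^22^b$ wires. Embed the nodes in $R$ by
$$p(k,v)=2\sqrt2\Big(\omega^k+\sum_{s=1}^bv_s\omega^{k-s}\Big).$$
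Since $|\omega|>2$, distinct finite sets of powers of $\omega$ have distinct sums. The highest power identifies $k$, so $p$ is injective.

The step of a wire from level $k-1$ to level $k$ multiplies its position by $\omega$ and then adds $2\sqrt2(y_k-x_k)$. By (2), this takes at most four applications of the maps $\tau_i$. Put each original variable at $p(0,x)$. For each application of a map $\tau_i$ along a wire, create a copy of the variable at the new position and equate it to the previous copy. This equation is an $i$-link, or is local if the position did not change. Finally, write each original equation in terms of the last copies on its wires. It is then local at $p(b,y)$.

Every site is the image of a point $p(k,v)$ under one of the 121 words of length at most 4 in $\tau_1,\tau_2,\tau_3$. This bounds the number of sites and their size. Each word is a bijection, so a site receives variables from at most 121 nodes. Hence it holds $O(b^22^b)$ variables. $\square$

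### 3.2 Obtaining equations on power sums

Call a number *moderate* if its absolute value is $2^{O(bK)}$. We now add some variables, and give every variable four moderate integer weights $a_{j,0},\dots,a_{j,3}$. Weights that are not specified are zero. Let $Q=(4K)!$, which is moderate.

**Link weights.** For each $i\in\{1,2,3\}$ and each pair $\{c,\tau_ic\}$, number the $i$-links between these two sites by $g=0,1,2,\dots$, and give link $g$ the weight $2^gQ$. Let $a_{j,i}$ be the total weight of the $i$-links that contain $\sigma_j$.

**Buffers.** For each $i\in\{1,2,3\}$ and $q\in\{0,\dots,4K-1\}$, add $B+2$ variables at the site $\zeta_i^{-1}(q)$, which is a fixed point of $\tau_i$. Their weights $a_{j,i}$ are $1,1,2,4,\dots,2^B$. The signed sums of these weights take every even value in $[-2^{B+1},2^{B+1}]$. The number $B=O(bK)$ is fixed in the proof below.

**Twins.** For every variable so far, add a twin at the same site, with a local equation saying that the two sum to zero.

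**Local weights.** At each site, number the local equations by $g=0,1,2,\dots$. Let $a_{j,0}$ be the sum over $g$ of $5^g$ times the coefficient of $\sigma_j$ in equation $g$.

There are now at most $13K$ sites, each with $O(bK)$ variables and equations. So all weights are moderate, and the number of variables is $n=O(bK^2)=O(N\log N)$. Define the following elements of $R$:
$$P_r=\sum_j\sigma_jc_j^r,\qquad S_{i,r}=\sum_j\sigma_ja_{j,i}c_j^r .$$

**Lemma 3.2** *If the formula is satisfiable, there is a $\sigma$ with $P_r=S_{0,r}=0$ for all $r\ge0$, and $S_{i,r}=0$ for $i=1,2,3$ and $0\le r<4K$.*

**Proof:** Start from a solution of the placed system, and fix $i\in\{1,2,3\}$. Let $\Lambda_q$ be the Lagrange basis polynomials for the nodes $0,\dots,4K-1$. The denominator $q!(4K-1-q)!$ of $\Lambda_q$ divides $Q$, so $Q\Lambda_q$ has integer coefficients.

Consider an $i$-link of weight $2^gQ$. Its ends have a common sign $s$, and $\zeta_i$ maps their sites to conjugates $z,\bar z$. For $r<4K$, its contribution to $\sum_j\sigma_ja_{j,i}\zeta_i(c_j)^r$ is
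$$s2^gQ(z^r+\bar z^r)=\sum_q s2^g\big(Q\Lambda_q(z)+Q\Lambda_q(\bar z)\big)\,q^r .$$
Each bracket is the sum of an element of $R$ and its conjugate, so it is an even integer. It is also moderate, since $|Q\Lambda_q(z)|\le Q(|z|+4K)^{4K}$ and likewise for $\bar z$.

Thus the $i$-links together contribute $\sum_qW_qq^r$, where the $W_q$ are moderate even integers that do not depend on $r$. Fix $B=O(bK)$ so that $2^B$ exceeds this bound, which does not depend on the solution. Set the buffer at $\zeta_i^{-1}(q)$ to have signed sum $-W_q$. Then $\sum_j\sigma_ja_{j,i}\zeta_i(c_j)^r=0$ for all $r<4K$. Since $\zeta_i$ is affine and invertible, $S_{i,r}=0$ for all $r<4K$.

Finally, give every twin the sign opposite to its partner. At each site the signs now sum to zero and all local equations hold. This gives $P_r=S_{0,r}=0$. $\square$

The converse needs only $K$ of the $4K$ equations for each type of link. Section 3.3 relies on this slack.

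**Lemma 3.3** *Suppose that $S_{0,r}=0$ for $0\le r<13K$, and $S_{i,r}=0$ for $i=1,2,3$ and $0\le r<K$. Then $\sigma$ solves the placed system.*

**Proof:** For $c\in R$, define the integer $A_i(c)=\sum_{j:c_j=c}\sigma_ja_{j,i}$. There are at most $13K$ sites, and Vandermonde matrices are invertible, so $A_0(c)=0$ for all $c$. Now $A_0(c)=\sum_g5^gv_g$, where $v_g\in\{-4,\dots,4\}$ is the left side of local equation $g$. The first nonzero $v_g$ would have to be divisible by 5. So all local equations hold.

Fix $i\ge1$. For $r<K$ we have $\sum_cA_i(c)\zeta_i(c)^r=0$. Conjugating this equation and substituting $\tau_ic$ for $c$ gives $\sum_cA_i(\tau_ic)\zeta_i(c)^r=0$. Hence
$$\sum_{c\in R}\big(A_i(c)-A_i(\tau_ic)\big)\,\zeta_i(c)^r=0\qquad(0\le r<K).$$
The buffers of type $i$ cancel from this sum, since they lie at fixed points of $\tau_i$. So a coefficient can be nonzero only at a site that holds an end of an $i$-link. There are at most $K$ such sites, and therefore all coefficients vanish.

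Let $j_g$ and $j'_g$ be the ends of link $g$ at $c$ and at $\tau_ic$. We have shown that $\sum_g2^g(\sigma_{j_g}-\sigma_{j'_g})/2=0$. Each digit in this sum is $0$ or $\pm1$, and the first nonzero one would have to be even. So all links hold. $\square$

### 3.3 Obtaining the jobs

Let $D=28K$ and $a=\max|a_{j,i}|$. Let $Y=2^{O(b)}$ be an integer with $Y\ge2+\max(|c_j|,|\bar c_j|)$ for all $j$. The number
$$\Gamma=17a^2D^2nY^D(nD)^{c_0D}$$
is moderate. For $r<D$ it bounds $P_r$, $S_{i,r}$ and their conjugates in absolute value. Every nonzero $\alpha\in R$ has $|\alpha\bar\alpha|\ge1$. So, for $r<D$,
$$\text{each nonzero }P_r\text{ or }S_{i,r}\text{ has absolute value in }[1/\Gamma,\Gamma].\tag{3}$$

Put $h=2^{-Cb}$ and $u=h^K$. Nothing defined so far depends on $C$, so we can fix an integer constant $C$ for which
$$hY\le\frac1{4n},\qquad u\le\frac1{48\Gamma^5}.$$
Let $(\kappa_0,\kappa_1,\kappa_2,\kappa_3)=(14,24,25,26)$ and $d_j=\sum_{i=0}^3u^{\kappa_i}a_{j,i}$. Let $y_j$ be an integer multiple of $u^{28}$ within $u^{28}$ of $c_j+d_j$. The instance has one job for each variable, with mean
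$$\lambda_j=1+hy_j .$$
All these numbers can be computed in time polynomial in $N$.

We have $|d_j|\le4au^{14}\le1$, so $|y_j|\le Y$. Lemma 2.2 applies with $\xi=hY$, and $n\xi^D\le\Gamma u^{28}$. It gives
$$\mu/\Gamma-\Gamma u^{28}\le\sqrt{G(\sigma)}\le\Gamma\mu+2\Gamma u^{28}.\tag{4}$$
By Taylor's theorem, $|y_j^r-c_j^r-rc_j^{r-1}d_j|\le r^2Y^r(d_j^2+u^{28})$ for $r\ge1$. Hence $\mu_0=P_0$ and, for $1\le r<D$,
$$h^{-r}\mu_r=P_r+\sum_{i=0}^3r\,u^{\kappa_i}S_{i,r-1}+\Delta_r,\qquad|\Delta_r|\le\Gamma u^{28}.\tag{5}$$

**Lemma 3.4** *If the formula is satisfiable, some allocation has $\sqrt{G(\sigma)}\le6\Gamma^3u^{28}$.*

**Proof:** Take $\sigma$ from Lemma 3.2, so that $\mu_0=0$. For $1\le r\le4K$, only $\Delta_r$ remains on the right side of (5). For $4K<r<D$, the terms with $i=1,2,3$ may also remain. They total at most $3\Gamma^2u^{24}$, but now $h^r\le u^4$. In all cases $|\mu_r|\le4\Gamma^2u^{28}$. Apply (4). $\square$

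**Lemma 3.5** *If $\sigma$ does not solve the placed system, then $\sqrt{G(\sigma)}\ge12\Gamma^3u^{28}$.*

**Proof:** By Lemma 3.3, some $S_{i,r-1}$ is nonzero, where either $i=0$ and $1\le r\le13K$, or $i\ge1$ and $1\le r\le K$. In both cases $h^ru^{\kappa_i}\ge u^{27}$.

Consider (5) for this $r$. Its five main terms carry the powers $u^0,u^{14},u^{24},u^{25},u^{26}$. Let $u^\kappa$ be the power in the first nonzero term, so that $\kappa\le\kappa_i$. By (3), this term has absolute value at least $u^\kappa/\Gamma$. The later terms and $\Delta_r$ total at most $5\Gamma^2u^{\kappa+1}\le u^\kappa/(2\Gamma)$. Hence $\mu\ge h^ru^\kappa/(2\Gamma)\ge u^{27}/(2\Gamma)$. By (4),
$$\sqrt{G(\sigma)}\ge\frac{u^{27}}{2\Gamma^2}-\Gamma u^{28}\ge\frac{u^{27}}{4\Gamma^2}\ge12\Gamma^3u^{28}.\qquad\square$$

**Proof of Theorem 3.1:** Let $\epsilon=u^{56}$, so that $\ell=56CbK=\Theta(\sqrt N\log N)$. Suppose the formula is satisfiable. By Lemmas 2.1, 3.4 and 3.5, an allocation that does not solve the placed system exceeds the optimum by at least $108\Gamma^6\epsilon$. The optimum is at most $\sum_j\lambda_j\le2\Gamma$. So every $(1+\epsilon)$-approximate allocation solves the placed system, which proves item 2.

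Dividing all means by $hu^{28}$ preserves approximation ratios and makes the means integers. They are then at most $2u^{-29}\le1/\epsilon$. Since $|hy_j|\le1/8$, they are within a factor 2 of each other. This proves item 1.

To decide satisfiability, run the assumed algorithm and check the assignment it yields. Since $\ell^2/\log^2\ell=\Theta(N)$, either of the running times in the theorem would solve 3-SAT in time $2^{o(N)}$. $\square$

## 4 A Nearly Matching Algorithm for Two Machines

**Theorem 4.1** *For two machines and exponential jobs, a $(1+\epsilon)$-approximate allocation can be found deterministically in time $2^{O(\ell^2/\log\ell)}\,\mathrm{poly}(|I|)$, for all $0<\epsilon\le1/4$.*

We may assume that $\ell$ is an integer and that $\ell\ge256$. Scale the means so that $\sum_j\lambda_j=1$. Then $L\ge1/2$, so it is enough to achieve additive error $O(\epsilon)$.

### Small jobs

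As in [10], small jobs can be treated as deterministic. While two jobs have mean below $\epsilon^2$, replace them by one exponential job whose mean is their sum. At most $2\epsilon^{-2}$ jobs remain. Call a job *small* if its mean is below $\epsilon^2$ or it arose from a merge.

Small jobs have mean below $2\epsilon^2$, so their total variance is at most $2\epsilon^2$ in either instance. Replacing them by their means therefore changes the cost of any allocation by at most $3\epsilon$. After this replacement, only the total small mass on each machine matters. Any division of that mass can be matched to within $2\epsilon^2$ in the merged instance. So solving the merged instance loses only $O(\epsilon)$, and we assume from now on that $n\le2\epsilon^{-2}$.

### The remaining jobs

Sort the jobs so that $\lambda_1\ge\dots\ge\lambda_n$, and put
$$J=\lceil\ell^{3/2}\rceil,\qquad\gamma=\ell^{-1/8}\le\tfrac12,\qquad k=\lceil8(3\ell+1)/\log\ell\rceil .$$
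Then $n\gamma^k\le\epsilon$. If $n\le J$, try all allocations. Otherwise define $U_r(\sigma)=\sum_{j>J}\sigma_j(\lambda_j/\lambda_J)^r$.

**Lemma 4.1** *Suppose that $\sigma$ and $\sigma'$ agree on the first $J$ jobs, and that $|U_r(\sigma)-U_r(\sigma')|\le2\epsilon$ for $1\le r\le k$. Then $|G(\sigma)-G(\sigma')|\le6\epsilon$.*

**Proof:** Put $x=\lambda_Jt$, and note that $|\theta_\sigma|,|\theta_{\sigma'}|\le t$. If $x\ge\gamma$, then
$$\rho(t)\le(1+\gamma^2)^{-J/2}\le2^{-\ell^{5/4}/2}\le\epsilon .$$
In this range both integrands lie between $0$ and $\epsilon\min(\frac12,2t^{-2})$. So the integrals differ by at most $2\epsilon$.

If $x<\gamma$, the series for $\arctan$ gives
$$|\theta_\sigma-\theta_{\sigma'}|\le2\epsilon\sum_{r=1}^kx^r+2n\sum_{r>k}x^r\le8\epsilon x\le8\epsilon\min(1,t).$$
The cosines then differ by at most $8\epsilon\min(1,t)^2$, and the integrals by at most $16\epsilon$. In total $|G(\sigma)-G(\sigma')|\le18\epsilon/\pi$. $\square$

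**Proof of Theorem 4.1:** For $j>J$ and $r\le k$, round $(\lambda_j/\lambda_J)^r$ down to a multiple of $\epsilon/n$. The rounded vector $(U_1,\dots,U_k)$ takes at most $(2n^2/\epsilon+1)^k=2^{O(\ell^2/\log\ell)}$ values. Dynamic programming over the jobs $j>J$ finds one partial allocation for each attainable value. Combine each of these with all $2^J$ allocations of the first $J$ jobs. By Lemmas 2.1 and 4.1, one of these candidates is within $6\epsilon$ of the optimum.

It remains to evaluate $G$ to within $O(\epsilon)$ for each candidate. Restricting the integral to $[\epsilon,1/\epsilon]$ loses $O(\epsilon)$. On this interval the integrand has derivative $O(\epsilon^{-3})$. So a Riemann sum with $\mathrm{poly}(1/\epsilon)$ terms, each computed to $O(\ell)$ bits, suffices. $\square$

## 5 The Lower Bound for Many Machines

**Theorem 5.1** *Let $m$ be part of the input. Load balancing with exponential jobs has no FPTAS unless $\mathrm P=\mathrm{NP}$. Under ETH, there is a $\delta>0$ such that no approximation scheme runs in time $2^{(1/\epsilon)^\delta}\mathrm{poly}(|I|)$.*

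**Proof:** In 3-Partition we are given positive integers $a_1,\dots,a_{3m}$ with sum $mB$. We must decide whether they have a *perfect* partition, that is, one into triples of sum $B$. This is NP-complete even when $a=\max_ja_j$ is polynomial in $m$ [9]. Assume that $m$ is large, and set
$$h=m^{-5}a^{-3},\qquad z_j=ha_j,\qquad z=ha,\qquad\lambda_j=1/(1-z_j).$$
Suppose a perfect partition exists. We show that every imperfect allocation costs $\Omega(h^2m^{-2})$ more than it does.

Let $\pi_k=e^{-t}t^k/k!$ and $E_k=\sum_{g\ge k}\pi_g$. Thus $E_k(t)$ is the distribution function of a sum of $k$ unit exponentials. The ratio $E_k/\pi_k=1+\frac t{k+1}+\frac{t^2}{(k+1)(k+2)}+\cdots$ decreases in $k$. Hence so does $E_{k+1}/E_k=1-\pi_k/E_k$, that is, $E_k$ is log-concave in $k$. On the interval $W=[2\ln m,\,2\ln m+1]$ we have $E_3^m\ge\frac12$ and, for $k=3,4$,
$$E_k^2-E_{k-1}E_{k+1}=E_k(\pi_k-\pi_{k-1})+\pi_{k-1}\pi_k=\Omega(m^{-2}).\tag{6}$$

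*Case 1: some machine does not have three jobs.* Suppose first that all means are 1. By log-concavity, moving a job from a machine with more than three jobs to one with fewer than three cannot lower the distribution function of the makespan. That function is therefore at most $E_2E_4E_3^{m-2}$, while triples give $E_3^m$. By (6), the cost exceeds that of triples by $\Omega(m^{-2})$. Restoring the true means changes every cost by at most $\sum_j(\lambda_j-1)=O(m^{-4})$.

*Case 2: every machine has three jobs.* The variable $X_j$ is distributed as a sum of $1+g$ unit exponentials, where $g\ge0$ has probability $(1-z_j)z_j^g$. Put $\alpha=E_4/E_3$ and $\beta=E_5/E_3$. For a triple $T$, let $p_r=\sum_{j\in T}z_j^r$. Uniformly in $t$, the load of $T$ has distribution function
$$E_3\prod_{j\in T}(1-z_j)\cdot\Big(1+\alpha p_1+\tfrac\beta2(p_1^2+p_2)+O(z^3)\Big).$$
The logarithm of the last factor is $\alpha p_1+\frac\beta2p_2-\frac12(\alpha^2-\beta)p_1^2+O(z^3)$.

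The sums of $p_1$ and of $p_2$ over all machines do not depend on the allocation. The sum of $p_1^2$ is $h^2(mB^2+V)$, where $V=\sum_T(\sum_{j\in T}a_j-B)^2\ge1$. Let $F$ and $F^*$ be the distribution functions of the makespan for this allocation and for the perfect one. Since $mz^3=h^2m^{-4}$,
$$F=F^*\exp\Big(-\tfrac12(\alpha^2-\beta)h^2V+O(h^2m^{-4})\Big).$$
We bound $F^*-F$ in three ranges.

- On $W$ we have $F^*\ge\frac14$, so (6) gives $F^*-F=\Omega(h^2m^{-2})$.
- On the rest of $[0,m]$, the inequality $\alpha^2\ge\beta$ gives $F^*-F\ge-O(h^2m^{-4})$.
- For $t>m$ we have $F^*-F\ge-(1-F^*)\ge-3me^{-t/6}$.

Since $1/h$ is polynomial in $m$, the difference in cost is $\int_0^\infty(F^*-F)\,dt=\Omega(h^2m^{-2})$.

The optimum is at most $6m$. So for $\epsilon=h^2m^{-4}$, every $(1+\epsilon)$-approximate allocation is perfect. As $1/\epsilon$ is polynomial in $m$, this proves the first claim. Composing with a polynomial reduction from 3-SAT gives $1/\epsilon\le N^c$ for some constant $c$. The second claim follows for any $\delta<1/c$. $\square$
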